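\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\Ek}[1]{\mathbb{E}_k\left[{#1}\right]}
\newcommand{\gmb}{\nabla_{mb} f}

\begin{document}
\title[Polyak's learning rate: the optimal constant without tuning]
{Accelerated Stochastic Gradient Descent with Polyak's learning rate:
the optimal constant without tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On $\mu$-strongly convex, $L$-smooth functions, stochastic gradient descent with
Polyak's learning rate converges at the rate $\bO(1/k)$ without knowing $\mu$ or
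$L$. The known rate constant, however, deteriorates with $L/\mu$ and with the
initial error. We prove that the same algorithm attains the optimal constant.
Once the noise exceeds an explicit threshold, it is exactly minimax optimal at
every iteration, even among methods which know all the parameters and see exact
function values. We then give a version with momentum and a three-dimensional
search, which also needs neither $\mu$ nor $L$. For every noise variance
$\sigma^2$, it achieves $\mathbb{E}|x-x^*|^2/2\le\epsilon$ using
$\sigma^2/(2\mu^2\epsilon)+\bO(\sqrt{L/\mu}\,\log(1/\epsilon))$ stochastic
gradients on average. The first term is optimal, including its constant.
\end{abstract}
\maketitle

\section{Introduction}
Stochastic gradient descent (SGD) \cite{RM} is the standard way to minimize a
loss whose gradient can only be sampled. On strongly convex problems its error
decays like $1/k$, and no method has a better order \cite{ABRW,RR}. Two things
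remain to be optimized: the rate constant, and the number of iterations which
pass before the rate sets in. Both are usually controlled by tuning the method
to constants of the function which are rarely known. In this article we show
that Polyak's learning rate gives the best possible constant with no such
tuning, and that it can be accelerated without losing this constant.

Let $f:\R^d\to\R$ be $\mu$-strongly convex and $L$-smooth, with minimizer $x^*$,
minimum $f^*$ and condition number $\kappa=L/\mu$. Given an unbiased stochastic
gradient $\gmb$ with variance at most $\sigma^2$, SGD iterates
\begin{equation}\label{SGD}\tag{SGD}
x_{k+1}=x_k-h_k\gmb(x_k).
\end{equation}
The error is measured by $q(x)=\frac12|x-x^*|^2$, and $q_k=q(x_k)$. Polyak's
rule \cite{Pol} sets the learning rate from the excess loss. Oberman and
Prazeres \cite{OP} extended it to \eqref{SGD} by taking
\begin{equation}\label{SPLR}\tag{SPLR}
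h_k=h(x_k),\qquad h(x)=2\,\frac{f(x)-f^*}{\E{|\gmb(x)|^2}}.
\end{equation}
We call this algorithm Polyak SGD. Their main result \cite[Theorem 3.5]{OP} is
the bound\footnote{The statement in \cite{OP} has $2\mu^2(L-\mu)q_0$ in the
denominator. We quote the constant which its proof gives.}
\begin{equation}\label{old}
\E{q_k}\le\frac1{\alpha_Pk+q_0^{-1}},\qquad
\alpha_P=\frac{2\mu^2}{\sigma^2+2\mu(L-\mu)q_0}.
\end{equation}

Later stochastic Polyak rules use the loss on a mini-batch. Without
interpolation, they are shown to converge to a neighbourhood of $x^*$
\cite{LVLL}, or at a slower rate \cite{OLL}. When the mini-batch losses at $x^*$
are known, the order $1/k$ is reached after $\bO(\kappa)$ iterations
\cite{Gow}. For scheduled SGD, Bai and Zhou \cite{BZ} found the best schedule
with learning rates at most $2/(L+\mu)$, and improved on it with longer steps
when the noise is small. Their schedules depend on $\mu$, $L$, $\sigma$ and
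$q_0$. Accelerated stochastic methods \cite{GL,AFGO} shorten the initial phase
to order $\sqrt\kappa$, up to a logarithm. They use $\mu$ and $L$, and their
bounds are optimal up to constant factors; see \cite{VDB} for the difficulty of
adapting to these parameters.

More is known for exact gradients. Barr\'e, Taylor and d'Aspremont \cite{BTA}
proved that \eqref{SPLR} then matches the best constant learning rate, and they
gave a momentum version with complexity of order $\kappa^{3/4}$. Acceleration
without knowledge of $\mu$ has recently been studied using $f^*$ in \cite{SCAA}
and using subspace searches in \cite{KDG}.

We improve \eqref{old} in two steps. Put
\[
\alpha_*=2\mu^2/\sigma^2 .
\]
First, with no change to the algorithm, Theorem~\ref{thm:polyak} gives
\begin{equation}\label{new1}
\E{q_k}\le\frac1{\alpha_*k+q_0^{-1}}\quad\text{for all $k\ge0$},
\qquad\text{if }\mu(L-\mu)q_0\le\sigma^2 .
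\end{equation}
From any other starting point, the same constant applies after a phase of linear
convergence whose length is of order $\kappa$, up to a logarithm. Second,
Theorem~\ref{thm:acc} shortens this phase. An accelerated version of Polyak SGD
returns a point $z_N$, after $N$ stochastic gradients, with
\begin{equation}\label{new2}
\E{q(z_N)}\le\epsilon,\qquad
\E N\le\frac1{\alpha_*\epsilon}
+4\sqrt\kappa\left(2+\log_+\frac{f(x_0)-f^*}{2\mu\epsilon}\right).
\end{equation}
This holds for every noise level and starting point. The method has no restarts,
and its updates use none of $\mu$, $L$, $\sigma$, $q_0$.
Theorem~\ref{thm:lower} shows that no method has a dimension-free bound smaller
than \eqref{new1}, so the leading term of \eqref{new2} is optimal as well. To
our knowledge, \eqref{new2} is the first bound to combine the optimal constant
with acceleration when $\mu$ and $L$ are unknown. All three theorems also allow
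the variance to grow with the loss.

Like \cite{OP}, we assume that $f(x)-f^*$ and $\E{|\gmb(x)|^2}$ can be
evaluated. The accelerated method has two further costs. Its number of steps is
random, and is bounded in expectation. Each step also includes a search over a
tetrahedron. The bound \eqref{new2} is for an exact search; at the price of a
factor $(1+\delta)^2$ in the error, the search needs only a polylogarithmic
number of function values on average (Lemma~\ref{lem:search}).

\subsubsection*{Contents}
The rest of this section collects the inequalities we need.
Section~\ref{sec:polyak} proves the improved rate for Polyak SGD.
Section~\ref{sec:acc} defines the accelerated method and proves its rate.
Section~\ref{sec:lower} proves the lower bound and compares the rate constants.

\subsection{Notation and Convex Function Inequalities}
Write $a_+=\max(a,0)$, $\log_+a=(\log a)_+$, $g(x)=\nabla f(x)$, and
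\[
F(x)=f(x)-f^*,\qquad D(x)=g(x)\cdot(x-x^*)-F(x).
\]

\begin{definition}
Let $0<\mu\le L$. A differentiable function $f$ is $\mu$-strongly convex and
$L$-smooth if, for all $x,y\in\R^d$,
\begin{equation}\label{class}
\frac\mu2|x-y|^2\le f(x)-f(y)-g(y)\cdot(x-y)\le\frac L2|x-y|^2 .
\end{equation}
\end{definition}

For such a function, the following hold at every point:
\begin{gather}
\mu q\le F\le Lq,\qquad \mu q\le D, \label{FD}\\
2\mu F\le|g|^2\le2LF, \label{gF}\\
|g|^2\le2\mu\max(F,D)+2L\big(\min(F,D)-\mu q\big). \label{gFD}
\end{gather}
\begin{proof}
For \eqref{FD}, take one of the two points in \eqref{class} to be $x^*$. For
\eqref{gF}, minimize over $x$ the two bounds on $f(x)$ given by \eqref{class}.
For \eqref{gFD}, note that $\phi=F-\mu q$ is convex and $(L-\mu)$-smooth. Hence
\cite[Theorem 2.1.5]{Nes}
\[
|\nabla\phi(x)-\nabla\phi(y)|^2
\le2(L-\mu)\big(\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y)\big).
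\]
Using this for the pair $x,x^*$ in both orders gives
\[
|g|^2-2\mu(F+D)+2\mu^2q=|\nabla\phi|^2\le2(L-\mu)\big(\min(F,D)-\mu q\big),
\]
which rearranges to \eqref{gFD}.
\end{proof}

\section{Stochastic Gradient Descent with Polyak's Learning Rate}
\label{sec:polyak}
Each stochastic gradient is a fresh sample. We assume that, for some
$\sigma,B\ge0$,
\begin{equation}\label{noise}
\E{\gmb(x)}=g(x),\qquad \E{|\gmb(x)-g(x)|^2}\le\sigma^2+2BF(x).
\end{equation}
The setting of \cite{OP} is $B=0$. Allowing $B>0$ covers mini-batches of smooth
convex losses, such as least squares, where the variance is unbounded
\cite{GLQ}. Write
\[
G(x)^2=\E{|\gmb(x)|^2}\le|g(x)|^2+\sigma^2+2BF(x),
\]
so that $h=2F/G^2$. The function $G$ can vanish only at $x^*$, where all
learning rates are set to zero. We assume $x_0\ne x^*$. The symbol
$\mathbb{E}_k$ denotes expectation given everything known just before the sample
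of step $k$ is drawn.

\subsection{Basic identity}
Both methods are analysed with the following identity. It allows the gradient to
be sampled at one point and applied at another.

\begin{lemma}\label{lem:basic}
Assume \eqref{noise}. For $y,v\in\R^d$ and $\eta\ge0$,
\[
\E{q\big(v-\eta\gmb(y)\big)}
=q(v)-\eta\big(F(y)+D(y)+g(y)\cdot(v-y)\big)+\tfrac12\eta^2G(y)^2 .
\]
In particular, $\E{q\big(y-h(y)\gmb(y)\big)}=q(y)-h(y)D(y)$.
\end{lemma}
\begin{proof}
Expand the square and use $g(y)\cdot(y-x^*)=F(y)+D(y)$. For the last claim, take
$v=y$ and use $hG^2=2F$.
\end{proof}

\subsection{Polyak SGD Rate}
Let $K=L+\mu+B$, and define, for $q\ge0$,
\begin{equation}\label{T}
T(q)=\min_{0\le\eta\le2/K}
\left\{\big((1-\eta\mu)^2+\eta^2\mu B\big)q+\tfrac12\eta^2\sigma^2\right\}.
\end{equation}
Let $T_0(q)$ be the same minimum over all $\eta\ge0$. For $q>0$ it is attained
at $\eta=2\mu q/(\sigma^2+2\mu(\mu+B)q)$, and
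\begin{equation}\label{T0}
T_0(q)=q-\frac{2\mu^2q^2}{\sigma^2+2\mu(\mu+B)q},\qquad
\frac1{T_0(q)}=\frac1q+\frac{2\mu^2}{\sigma^2+2\mu Bq},
\end{equation}
where the second formula requires $\sigma^2+B>0$. We write $T^k$ and $T_0^k$ for
the $k$-fold compositions.

\begin{theorem}\label{thm:polyak}
Let $f$ be $\mu$-strongly convex and $L$-smooth, and assume \eqref{noise}. The
iterates of \eqref{SGD} with \eqref{SPLR} satisfy
\[
\E{q_k}\le T^k(q_0),\qquad\text{for all $k\ge0$.}
\]
Moreover:
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{thr}
\mu(L-\mu-B)\,q_0\le\sigma^2,
\end{equation}
then $T^k(q_0)=T_0^k(q_0)$. For $B=0<\sigma$ this equals
$1/(\alpha_*k+q_0^{-1})$.
\item[(ii)] If $B=0<\sigma$ and \eqref{thr} fails, then
\[
\E{q_k}\le\frac1{\alpha_*(k-k_0)}\quad\text{for $k>k_0$},\qquad
k_0=\left\lceil\frac\kappa4\log\frac{2\mu Lq_0}{\sigma^2}\right\rceil .
\]
\end{enumerate}
\end{theorem}

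\begin{remark}
For $B=0$, the map $T$ is, up to scaling, the one in \cite[Theorem 1]{BZ}, and
$T^k(q_0)$ is the worst-case error of the best schedule with learning rates at
most $2/(L+\mu)$. Thus \eqref{SPLR} matches that schedule for all values of the
parameters at once. For $\sigma=B=0$ we recover the factor $(L-\mu)^2/(L+\mu)^2$
of \cite[Proposition 1]{BTA}, whose proof uses the same two inequalities as our
proof of \eqref{gFD}.
\end{remark}

The theorem rests on a one-step estimate, which we prove first.

\begin{lemma}\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:polyak}, $\Ek{q_{k+1}}\le T(q_k)$.
\end{lemma}
\begin{proof}
We may assume $x_k\ne x^*$. Evaluate all functions at $x_k$, and put
\[
m=\min(F,D)>0,\qquad M=\max(F,D),\qquad
H=2(\mu+B)m+2L(m-\mu q)+\sigma^2 .
\]
By \eqref{FD}, $m\ge\mu q$. Since $M/m\ge1$, \eqref{gFD} and \eqref{noise} give
\begin{equation}\label{GH}
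G^2\le2(\mu+B)M+2L(m-\mu q)+\sigma^2\le\frac Mm\,H .
\end{equation}
For any $\eta\in[0,2/K]$,
\begin{align*}
q_k-\Ek{q_{k+1}}
&=2mM/G^2 &&\text{by Lemma~\ref{lem:basic}}\\
&\ge2m^2/H &&\text{by \eqref{GH}}\\
&\ge2\eta m-\tfrac12\eta^2H &&\text{since $(2m-\eta H)^2\ge0$}\\
&=\eta(2-\eta K)m+\eta^2\mu Lq-\tfrac12\eta^2\sigma^2\\
&\ge\big(2\eta\mu-\eta^2\mu(\mu+B)\big)q-\tfrac12\eta^2\sigma^2
&&\text{since $m\ge\mu q$.}
\end{align*}
Maximizing over $\eta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polyak}]
The map $T$ is a minimum of nondecreasing affine functions, so it is
nondecreasing and concave. Lemma~\ref{lem:step} and Jensen's inequality give
$\E{q_{k+1}}\le T(\E{q_k})$, and the first claim follows by induction.

The unconstrained minimizer in \eqref{T} is at most $2/K$ exactly when
$\mu(L-\mu-B)q\le\sigma^2$. In that case $T(q)=T_0(q)$. Since $T(q)\le q$, this
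condition is preserved by $T$. Together with \eqref{T0}, this proves (i).

Now let $B=0<\sigma$. Where the condition fails, the minimizer is $2/K$, and
\[
T(q)-\bar q=\left(\frac{\kappa-1}{\kappa+1}\right)^2(q-\bar q),\qquad
\bar q=\frac{\sigma^2}{2\mu L}.
\]
The factor is at most $e^{-4/\kappa}$. If the condition fails at $T^j(q_0)$ for
all $j<k_0$, then $T^{k_0}(q_0)\le\bar q+e^{-4k_0/\kappa}q_0\le\sigma^2/(\mu L)$.
So in every case the condition holds at $T^{k_0}(q_0)$. Applying (i) from that
value proves (ii).
\end{proof}

\section{Accelerated SGD with Polyak's Learning Rate}\label{sec:acc}

\subsection{Accelerated Polyak SGD}
The method keeps three points. Gradients are sampled at $y_k$, whose loss never
increases. The point $z_k$ takes full Polyak steps and is the estimate of $x^*$.
The point $w_k$ takes half steps, which force the loss at $y_k$ to decrease. The
momentum is set by a clock $S_k$ which sums the inverse second moments of the
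stochastic gradients. Write $F_k$, $D_k$, $G_k$, $g_k$ for the values of $F$,
$D$, $G$, $g$ at $y_k$.

The inputs are a final clock value $s>0$, which plays the role of the number of
iterations, and a search tolerance $\delta\in[0,1/10]$. Put
$\zeta=\delta h(x_0)/s$. By \eqref{gF}, $h(x_0)\le1/\mu$, so
\begin{equation}\label{zeta}
\mu t\zeta\le\delta,\qquad 0<t\le s .
\end{equation}
Start from $y_0=z_0=w_0=x_0$ and $S_0=0$. While $S_k<s$, set
\[
S_{k+1}=\min\left(s,\ S_k+\frac1{G_k^2}\right),\qquad
\theta_k=\frac{S_k^2}{S_{k+1}^2},\qquad
h_k=2\,\frac{(F_k-\zeta)_+}{G_k^2},
\]
with $S_{k+1}=s$ and $h_k=0$ if $G_k=0$. Draw one sample $\gmb(y_k)$ and update
\begin{equation}\label{APS}\tag{APS}
\begin{aligned}
z_{k+1}&=y_k+\theta_k(z_k-y_k)-h_k\gmb(y_k),\\
w_{k+1}&=y_k+\theta_k(w_k-y_k)-\tfrac12h_k\gmb(y_k).
\end{aligned}
\end{equation}
Let $\Delta_k$ be the convex hull of $y_k$, $y_k-h(y_k)\gmb(y_k)$, $z_{k+1}$ and
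$w_{k+1}$. Choose $y_{k+1}\in\Delta_k$, by any measurable rule, so that
\begin{gather}
f(y_{k+1})\le\min\left(f(y_k),\ \min_{\Delta_k}f+\frac\zeta{(k+2)^2}\right),
\label{S1}\\
g_{k+1}\cdot(v-y_{k+1})\ge-\zeta\qquad\text{for }v\in\{z_{k+1},w_{k+1}\}.
\label{S2}
\end{gather}
The method stops at the first $N$ with $S_N=s$ and returns $z_N$. It has then
used $N$ stochastic gradients.

\begin{remark}
The minimizer of $f$ over $\Delta_k$ always satisfies \eqref{S1} and \eqref{S2}.
When $\delta=0$, the learning rate $h_k$ is exactly \eqref{SPLR} at $y_k$, and
$s$ affects only the last step. A single run then serves all accuracies.
\end{remark}

\begin{remark}
Obtaining a condition like \eqref{S2} from a low-dimensional search goes back to
Nemirovski and Yudin \cite{NY}; see also \cite{NZ,NGGD,KDG}. Levy \cite{Lev}
weighted iterates by inverse squared gradient norms, in a method without
acceleration which uses $\mu$. The new point here is that the momentum
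$\theta_k$, combined with Polyak's learning rate, replaces the knowledge of
$\mu$ with no loss in the constant.
\end{remark}

\subsection{Accelerated Polyak SGD Rate}

\begin{theorem}\label{thm:acc}
Let $f$ be $\mu$-strongly convex and $L$-smooth, and assume \eqref{noise}. For
every $s>0$ and $\delta\in[0,1/10]$, the method \eqref{APS} satisfies
\begin{align}
\E{q(z_N)}&\le\frac{(1+\delta)^2}{2\mu^2s},\label{err}\\
\E{(N-\sigma^2s)_+}&\le
\left(4\sqrt\kappa+\frac{6B}\mu\right)\big(2+\log_+(\mu sF_0)\big).\label{count}
\end{align}
\end{theorem}

Taking $B=\delta=0$ and writing $\epsilon=1/(2\mu^2s)$ gives \eqref{new2}.

The proof uses three lemmas. Lemma~\ref{lem:zw} bounds one step of $z_k$ and
$w_k$. Lemma~\ref{lem:loss} bounds the loss in terms of the clock.
Lemma~\ref{lem:desc} shows that large gradients, which slow the clock down, must
reduce the loss.

By \eqref{S1} and \eqref{gF}, $G_k^2\le\sigma^2+2(L+B)F_0$. So $N$ is bounded by
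a constant, and all sums below have a bounded number of terms. For $0<t\le s$
let
\[
\tau(t)=\min\{k:\ S_{k+1}\ge t\},\qquad\text{so that }N=\tau(s)+1 .
\]
The value $S_{k+1}$ is known before the sample of step $k$ is drawn. Hence so
are the events $\{k\le\tau(t)\}$ and $\{k<\tau(t)\}$. Put $P_k=(F_k-\zeta)_+$.

\begin{lemma}\label{lem:zw}
Let $k<N$, and let $t\in(S_k,S_{k+1}]$ be known before the sample of step $k$.
Define $z_{k+1}(t)$ and $w_{k+1}(t)$ by \eqref{APS}, with $S_k^2/t^2$ in place
of $\theta_k$. Then
\begin{align}
\Ek{t^2q(z_{k+1}(t))}&\le S_k^2q(z_k)+(t-S_k)\frac{(1+\delta)^2}{2\mu^2},
\label{zstep}\\
\Ek{t^2q(w_{k+1}(t))}&\le S_k^2q(w_k)
+(t-S_k)\left(\frac{(1+\delta)^2}{\mu^2}-\frac{t^2P_k^2}2\right).\label{wstep}
\end{align}
\end{lemma}
\begin{proof}
Let $(v,c)$ be either $(z_k,1)$ or $(w_k,\frac12)$. Put
\[
b=t-S_k,\quad Q=q(y_k),\quad
\bar v=y_k+\frac{S_k^2}{t^2}(v-y_k),\quad v'=\bar v-ch_k\gmb(y_k).
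\]
Since $q$ is convex and $t^2-S_k^2\le2bt$,
\begin{equation}\label{mix}
t^2q(\bar v)\le S_k^2q(v)+2btQ .
\end{equation}
We have $g_k\cdot(\bar v-y_k)\ge-\zeta$, by \eqref{S2} if $k\ge1$ and trivially
if $k=0$. Also $h_k(F_k-\zeta)=h_kP_k$ and $h_kG_k^2=2P_k$. So
Lemma~\ref{lem:basic} gives
\begin{equation}\label{contract}
\Ek{q(v')}\le q(\bar v)-ch_kD_k-c(1-c)h_kP_k .
\end{equation}
The definition of the clock gives $h_k\ge2bP_k$. By \eqref{FD}, $D_k\ge\mu Q$
and $P_k\ge\mu Q-\zeta$. Therefore
\[
h_kD_k\ge2b\mu Q(\mu Q-\zeta),\qquad h_kP_k\ge2bP_k^2 .
\]
Insert these in \eqref{contract}, multiply by $t^2$, and write $u=tQ$. Then
\begin{align*}
\Ek{t^2q(v')}-S_k^2q(v)&+2c(1-c)\,bt^2P_k^2\\
&\le b\left(2u+2c\mu t\zeta u-2c\mu^2u^2\right) &&\text{by \eqref{mix}}\\
&\le b\left(2(1+\delta)u-2c\mu^2u^2\right) &&\text{by \eqref{zeta}}\\
&\le b\,\frac{(1+\delta)^2}{2c\mu^2} &&\text{maximizing over $u$.}
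\end{align*}
The cases $c=1$ and $c=\frac12$ are \eqref{zstep} and \eqref{wstep}.
\end{proof}

\begin{lemma}\label{lem:loss}
For every fixed $t\in(0,s]$,
\[
\E{F_{\tau(t)}}+\zeta\le\frac{2.9}{\mu t}.
\]
\end{lemma}
\begin{proof}
For $k\le\tau(t)$, apply \eqref{wstep} at $t_k=\min(S_{k+1},t)$. If $k<\tau(t)$,
then $t_k=S_{k+1}$ and $w_{k+1}(t_k)=w_{k+1}$. So the inequalities telescope
after we sum them and take expectations. Since $S_0=0$, $q\ge0$, and the
increments $t_k-S_k$ add up to $t$,
\[
\E{\sum_{k\le\tau(t)}(t_k-S_k)\,t_k^2P_k^2}\le\frac{2(1+\delta)^2t}{\mu^2}.
\]
In this sum $P_k\ge P_{\tau(t)}$, by \eqref{S1}. Also
$\sum_k(t_k-S_k)t_k^2\ge t^3/3$, since it is an upper Riemann sum for
$\int_0^tu^2\,du$. Hence $\mathbb{E}[P_{\tau(t)}^2]\le6(1+\delta)^2/(\mu t)^2$.
By Jensen's inequality and \eqref{zeta},
\[
\E{F_{\tau(t)}}+\zeta\le\E{P_{\tau(t)}}+2\zeta
\le\frac{\sqrt6\,(1+\delta)+2\delta}{\mu t}\le\frac{2.9}{\mu t}.\qedhere
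\]
\end{proof}

\begin{lemma}\label{lem:desc}
For $k<\tau(s)$, put $a_k=S_{k+1}-S_k=1/G_k^2$. Then
\[
a_k|g_k|^4\le2L\left(F_k-\Ek{F_{k+1}}+\frac\zeta{(k+2)^2}\right).
\]
\end{lemma}
\begin{proof}
Let $\eta=a_k|g_k|^2/L$. By \eqref{gF}, $\eta\le h(y_k)$, so the point
$y_k-\eta\gmb(y_k)$ lies in $\Delta_k$. Thus
\begin{align*}
\Ek{F_{k+1}}-\frac\zeta{(k+2)^2}
&\le\Ek{F\big(y_k-\eta\gmb(y_k)\big)} &&\text{by \eqref{S1}}\\
&\le F_k-\eta|g_k|^2+\tfrac12L\eta^2G_k^2 &&\text{by \eqref{class}}\\
&=F_k-\frac{a_k|g_k|^4}{2L}. &&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Summing \eqref{zstep} with $t=S_{k+1}$ over $k<N$ gives
$s^2\E{q(z_N)}\le s(1+\delta)^2/(2\mu^2)$. This is \eqref{err}.

We now count the steps. For $k<\tau(s)$, \eqref{noise} gives
$1=a_kG_k^2\le a_k(\sigma^2+|g_k|^2+2BF_k)$. These $a_k$ add up to at most $s$,
so
\begin{equation}\label{split}
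(N-\sigma^2s)_+\le1+\sum_{k<\tau(s)}a_k|g_k|^2+2B\sum_{k<\tau(s)}a_kF_k .
\end{equation}
Let $J=\lceil\log_+(\mu sF_0)\rceil$, and put $s_j=se^{j-J}$ for $0\le j\le J$.
Then $s_J=s$ and $s_0F_0\le1/\mu$. Divide the indices $k<\tau(s)$ into the
blocks
\[
I_0=\{k<\tau(s_0)\},\qquad I_j=\{\tau(s_{j-1})\le k<\tau(s_j)\},
\quad1\le j\le J .
\]
Since $\sum_{I_j}a_k\le s_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\left(\mathbb{E}\sum_{k\in I_j}a_k|g_k|^2\right)^2
\le s_j\,\mathbb{E}\sum_{k\in I_j}a_k|g_k|^4 .
\end{equation}
The event $\{k\in I_j\}$ is known before the sample of step $k$, so
Lemma~\ref{lem:desc} telescopes over $I_j$ in expectation. Note that
$\sum_k(k+2)^{-2}\le1$. For $j\ge1$, the right side of \eqref{CS} is therefore
at most
\[
2Ls_j\left(\E{F_{\tau(s_{j-1})}}+\zeta\right)\le5.8\,e\,\kappa\le16\kappa,
\]
by Lemma~\ref{lem:loss}. For $j=0$ it is at most $2Ls_0(F_0+\zeta)\le2.2\kappa$.
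So the first sum in \eqref{split} has expectation at most $(1.5+4J)\sqrt\kappa$.

For the second sum, note that $\tau(t)=k$ when $S_k<t\le S_{k+1}$. Using
$F_{\tau(t)}\le F_0$ for $t\le s_0$, and Lemma~\ref{lem:loss} for $t>s_0$,
\[
\mathbb{E}\sum_{k<\tau(s)}a_kF_k\le\int_0^s\E{F_{\tau(t)}}dt
\le\frac{1+2.9J}\mu .
\]
Since $\kappa\ge1$, the right side of \eqref{split} has expectation at most
$(4\sqrt\kappa+6B/\mu)(J+1)$. This proves \eqref{count}.
\end{proof}

\subsection{Cost of the Search}
When $\delta>0$, the search can be carried out with finitely many function
values, still without knowing $\mu$ or $L$. We use the following classical fact
\cite{NY,Pro}. If a continuous convex function on the standard simplex of $\R^3$
takes values in $[0,W]$, then a point whose value is within $\varepsilon$ of the
minimum can be found from $\bO(\log(e+W/\varepsilon))$ function values. Implied
constants in this subsection are absolute.

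\begin{lemma}\label{lem:search}
Let $\delta>0$. At step $k$, a point satisfying \eqref{S1} and \eqref{S2} can be
found with an expected number
\[
\bO\Big(\log^2\big((k+2)\,\kappa\,(1+sG_0^2/\delta)\big)\Big)
\]
of evaluations of $f$.
\end{lemma}
\begin{proof}
Let $W$ be the largest value of $F$ at the four points which define $\Delta_k$,
and set $W=0$ if $k\ge N$. Then $0\le F\le W$ on $\Delta_k$, which is an affine
image of the standard simplex.

Run rounds with $\lambda=2^{-j}(k+2)^{-2}$, $j=0,1,\dots$. In each round, find
$y\in\Delta_k$ with $f(y)\le\min_{\Delta_k}f+\lambda\zeta/2$, and replace $y$ by
$y_k$ if that has a smaller value. Then $y$ satisfies \eqref{S1}. Accept $y$ if
\begin{equation}\label{test}
f\big(y-\lambda(v-y)\big)-f(y)\le\lambda\zeta
\qquad\text{for }v\in\{z_{k+1},w_{k+1}\}.
\end{equation}
By convexity the left side is at least $-\lambda g(y)\cdot(v-y)$, so an accepted
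point satisfies \eqref{S2}. On the other hand, \eqref{class} and \eqref{FD} give
\[
f\big(y-\lambda(v-y)\big)+f\big(y+\lambda(v-y)\big)-2f(y)
\le L\lambda^2|v-y|^2\le8\kappa W\lambda^2 .
\]
The point $y+\lambda(v-y)$ lies in $\Delta_k$, so its value is at least
$f(y)-\lambda\zeta/2$. Hence \eqref{test} holds as soon as
$16\kappa W\lambda\le\zeta$. Both the number of rounds and the cost of each
round are therefore $\bO(\log(e+(k+2)\kappa W/\zeta))$.

It remains to bound $W$. We have $q(y_k)\le F_0/\mu$. By Lemma~\ref{lem:basic},
the same bound holds in expectation at $y_k-h(y_k)\gmb(y_k)$. By
\eqref{contract} and convexity, $\Ek{q(z_{k+1})}\le q(z_k)+F_0/\mu$, and
likewise for $w_{k+1}$. Since $F\le Lq$, we get $\E W\le(2k+6)\kappa F_0$.
Finally, $F_0/\zeta=sG_0^2/(2\delta)$, and Jensen's inequality for the concave
function $u\mapsto\log^2(e+u)$ completes the proof.
\end{proof}

\section{Optimality of the Rate Constant}\label{sec:lower}

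\subsection{Lower Bound with Exact Function Values}
For $B=0$, and for methods which see only stochastic gradients, the value
$1/(\alpha_*k+q_0^{-1})$ is the classical Bayes risk for estimating a Gaussian
mean. That calculation does not apply to Polyak's learning rate, which sees
exact values of $f$. Indeed, in a fixed dimension, finitely many such values
determine a quadratic. We therefore prove a lower bound for a larger class of
methods.

\begin{definition}
A \emph{method of width $m$} starts at $x_0=0$ and maintains a subspace $V$ of
$\R^d$, initially $\{0\}$. It knows $\mu,L,\sigma,B,q_0,f^*$, and the
restrictions of $f$ and $G$ to $V$. It chooses among the following actions,
adaptively and possibly at random:
\begin{enumerate}
\item[(a)] add any vector to $V$, at most $m$ times in a row;
\item[(b)] draw a stochastic gradient at a point of $V$, and add it to $V$;
\item[(c)] stop and return a point $\hat x\in V$.
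\end{enumerate}
The number of stochastic gradients it draws is denoted by $N$.
\end{definition}

The methods of Sections~\ref{sec:polyak} and~\ref{sec:acc} have width $0$. A
method which evaluates $f$ at a bounded number of arbitrary points per gradient
has finite width.

\begin{theorem}\label{thm:lower}
Fix $\mu,q_0,\gamma>0$, $\sigma,B\ge0$ with $\sigma^2+B>0$, and integers
$k,m\ge0$. Consider the problems
\[
f(x)=\frac\mu2|x-x^*|^2,\qquad
\gmb(x)=g(x)+\sqrt{\frac{\sigma^2+2Bf(x)}d}\;\xi,\qquad
\xi\sim\mathcal N(0,I_d),
\]
where $|x^*|^2=2q_0$. If $d$ is large enough, then every method of width $m$
which has $\E N\le k$ on all these problems satisfies, on at least one of them,
\[
\E{q(\hat x)}\ge(1-\gamma)\,T_0^k(q_0).
\]
\end{theorem}

These problems satisfy \eqref{noise}, and they satisfy \eqref{class} for every
$L\ge\mu$.

For the proof, draw $x^*$ uniformly from the sphere $|x^*|^2=2q_0$. After each
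action, reveal to the method the projection $x_V^*$ of $x^*$ onto $V$. Put
\[
r=x^*-x_V^*,\qquad p=\tfrac12|r|^2=q_0-\tfrac12|x_V^*|^2 .
\]
For $x\in V$ we have $q(x)=\frac12|x-x_V^*|^2+p\ge p$. Since $f=\mu q$ and
$G^2=\sigma^2+2(\mu+B)f$, the values of $f$ and $G$ on $V$ carry no further
information. The next lemma bounds how fast $p$ can decrease.

\begin{lemma}\label{lem:sphere}
Fix an integer $A$ and $c\in(0,1)$. With probability tending to $1$ as
$d\to\infty$, uniformly over methods, each of the first $A$ actions changes $p$
to a value $p'$ such that $p'\ge cp$ for an action of type (a), and
$p'\ge cT_0(p)$ for an action of type (b).
\end{lemma}
\begin{proof}
Let $d\ge A+2$. We first show by induction that, given all revealed information,
$r$ is uniform on the sphere of radius $\sqrt{2p}$ in $V^\perp$, and $p>0$
almost surely. An action of type (a) selects a vector $Y\in V^\perp$,
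conditionally independent of $r$, and reveals $Y\cdot r$. Consider an action of
type (b) at $x\in V$. The component of the sample in $V$ is conditionally
independent of $r$ and of the component in $V^\perp$. The latter equals
$-\mu Y$, where
\[
Y=r+\sqrt{2\nu/d}\;\xi',\qquad
\nu=\frac{\sigma^2+2Bf(x)}{2\mu^2}\ge\frac{\sigma^2+2\mu Bp}{2\mu^2}>0,
\]
and $\xi'$ is a standard Gaussian vector in $V^\perp$. Since $\nu$ and $|r|$ are
known, the likelihood of $Y$ depends on $r$ only through $Y\cdot r$, which is
then revealed. In both cases, given $Y$ and $Y\cdot r$, the component of $r$
orthogonal to $Y$ is uniform on a sphere, and it is almost surely nonzero. This
completes the induction.

For an action of type (a), it follows that $1-p'/p$ has conditional mean at most
$1/(d-A)$. Markov's inequality gives the claim.

For an action of type (b), choose $\varepsilon\in(0,1)$ with
$c=(1-\varepsilon)/(1+\varepsilon)$. Let $\xi_1$ be the coordinate of $\xi'$
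along $r$, and let $\chi=(|\xi'|^2-\xi_1^2)/d$. The ratio $p'/p$ is the squared
sine of the angle between $Y$ and $r$, so
\[
p'=\frac{p\,\nu\chi}{\big(\sqrt p+\xi_1\sqrt{\nu/d}\,\big)^2+\nu\chi}.
\]
By Chebyshev's inequality, $\chi\ge1-\varepsilon$ and
$|\xi_1|\le\varepsilon\sqrt d$ with conditional probability tending to $1$, at a
rate which depends only on $A$ and $\varepsilon$. On this event, using
$(\sqrt p+\varepsilon\sqrt\nu)^2\le(1+\varepsilon)(p+\varepsilon\nu)$,
\[
p'\ge\frac{(1-\varepsilon)p\nu}{(1+\varepsilon)p+(1+\varepsilon^2)\nu}
\ge\frac c{1/p+1/\nu}\ge cT_0(p),
\]
where the last step is \eqref{T0}. A union bound over the $A$ actions finishes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $u_j=T_0^j(q_0)$. By \eqref{T0}, $u_j$ decreases to $0$, and the differences
$u_j-u_{j+1}$ decrease as well. So the piecewise linear interpolant of $u_j$ is
convex and decreasing, and Jensen's inequality gives $\E{u_N}\ge u_k$.

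Fix an integer $n$ and $c\in(0,1)$, and let $A=(n+1)(m+1)$. If $N\le n$, the
method takes at most $A$ actions. By \eqref{T0}, $T_0$ is increasing and
$T_0(\lambda p)\ge\lambda T_0(p)$ for $0<\lambda\le1$. So on the event of
Lemma~\ref{lem:sphere}, $N\le n$ implies $q(\hat x)\ge c^Au_N$. Averaging over
$x^*$ as well as the samples, we obtain, as $d\to\infty$ and uniformly over
methods,
\[
\E{q(\hat x)}\ge c^A\big(\E{u_N}-u_n\big)-o(1)\ge c^A(u_k-u_n)-o(1).
\]
Choose $n$ large, then $c$ close to $1$, and then $d$ large. The right side then
exceeds $(1-\gamma)u_k$, and some $x^*$ has error at least the average.
\end{proof}

\subsection{Comparison of the Rate Constants}
Under \eqref{thr}, the bounds of Theorems~\ref{thm:polyak} and~\ref{thm:lower}
coincide. The smallest dimension-free error after $k$ stochastic gradients is
then exactly $T_0^k(q_0)$, and Polyak SGD attains it for every $k$. When
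$B\ge L-\mu$, this holds for all $q_0$ and $\sigma$.

Now let $B=0<\sigma$. Choosing $\eta=2\mu q/(\sigma^2+2\mu Lq)\le1/L$ in
\eqref{T} shows that $1/T(q)\ge1/q+\alpha_P$ for $0<q\le q_0$. So
Theorem~\ref{thm:polyak} always implies \eqref{old}. Up to rounding, the numbers
of stochastic gradients for an expected error $\epsilon<q_0$ compare as follows:
\begin{align*}
&\text{Polyak SGD, by \eqref{old}:}
&&\left(\frac1{\alpha_*}+(\kappa-1)q_0\right)
\left(\frac1\epsilon-\frac1{q_0}\right),\\
&\text{Polyak SGD, by Theorem~\ref{thm:polyak}:}
&&\frac1{\alpha_*\epsilon}+\frac\kappa4\log_+\frac{2\mu Lq_0}{\sigma^2},\\
&\text{\eqref{APS} with $\delta=0$, on average:}
&&\frac1{\alpha_*\epsilon}
+4\sqrt\kappa\left(2+\log_+\frac{\kappa q_0}{2\epsilon}\right),\\
&\text{lower bound, by Theorem~\ref{thm:lower}:}
&&\frac1{\alpha_*}\left(\frac1\epsilon-\frac1{q_0}\right).
\end{align*}
The first line exceeds the last by the factor $1+2\mu(L-\mu)q_0/\sigma^2$, which
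can be arbitrarily large and does not shrink with $\epsilon$. The ratio of the
third line to the last tends to $1$ along any sequence of problems for which
$\epsilon/q_0\to0$ and
$\alpha_*\epsilon\sqrt\kappa\,\log(\kappa q_0/\epsilon)\to0$. The order
$\sqrt\kappa$ of the remaining term is needed already for exact gradients
\cite{NY,Nes}.

Finally, the third line is out of reach for Polyak SGD itself. Exact gradients
satisfy \eqref{noise} for every $\sigma$. On $f(u,v)=(\mu u^2+Lv^2)/2$, started
where $\mu u^2=Lv^2$, the rule \eqref{SPLR} returns $2/(L+\mu)$ at every step;
see \cite{HGJ} for examples of this kind. Each step then multiplies $q$ by
$(\kappa-1)^2/(\kappa+1)^2$, so for large $\kappa$ Polyak SGD needs about
$\frac\kappa4\log(q_0/\epsilon)$ steps.

\end{document}
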